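# Power Limits of Permuted Two-armed Bandit A/B Tests under Universally Valid Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-armed bandit A/B test of Wang, Wen, Zhang, Yan and Shi (2025) runs a bandit policy on $B$ independent random orderings of the data and aggregates the resulting two-tailed $p$-values. We determine how much power this can deliver when the aggregation rule is universally valid, meaning valid for independent reruns of any randomized test. We consider i.i.d. pseudo outcomes under local alternatives, with $B$ fixed as the sample size grows. We prove three results: (i) for the policy of Wang et al. and levels up to $0.15$, no such rule has more limiting power than a single ordering, whatever $B$; (ii) for large $B$, every policy and every such rule falls short of the one-sided $z$-test by at least $B^{-3/7}$ in limiting power; and (iii) a new policy, combined with the ordinary quantile rule, falls short by only $B^{-3/7+o(1)}$. The exponent $3/7$ is therefore sharp.

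## 1. Introduction

This paper asks how far the two-armed bandit approach to A/B testing can be improved. The approach is intended for online experiments with weak signals, such as comparisons of dispatch or subsidy policies on a ride-sharing platform, where a few points of power can change a decision.

Our starting point is the procedure of Wang et al. (2025). It converts each experimental unit into a doubly robust pseudo outcome. An agent reads these in sequence and decides, before seeing each one, whether to add it to a running total or subtract it. The two-armed bandit (TAB) test rejects when the final total is large in absolute value. The recommended policy adds when the total is positive and subtracts otherwise. We call it the *sign policy*. Because its output depends on the order of the data, the permuted test (P-TAB) repeats the calculation on $B$ random orderings and combines the $p$-values.

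Two questions arise. The first concerns the combination step. The validity proof of Wang et al. treats the quantile rule, which needs no knowledge of the dependence among the $p$-values. The gain from permutation is illustrated with the Cauchy rule, which relies on a tail approximation. Can any rule with a guarantee of the first kind produce a gain?

The second concerns the policy. The sign policy is optimal for one ordering, but it need not be optimal for many. What is the largest power available when the policy and the rule are chosen together?

### 1.1. Related works

Bandit tests come from the strategic central limit theorem of Chen, Feng and Zhang (2022) and Chen, Yan and Zhang (2023). These works give the limiting law under the sign policy and its optimality among two-tailed tests based on one ordering. Wang et al. (2025) and Zhang et al. (2025) add pseudo outcomes and permutations. Their theory addresses type-I error and consistency, and does not optimize local power across several orderings.

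Work on combining dependent $p$-values falls into three groups.

1. **Rules valid under arbitrary dependence.** Examples are quantiles (Rüger, 1978; Meinshausen, Meier and Bühlmann, 2009) and corrected averages (Vovk and Wang, 2020). Vovk, Wang and Wang (2022) represent admissible homogeneous rules through calibrators. Our Lemma A1 adapts their duality idea.
2. **Rules that use the structure of reruns.** Mattner (2010) studies conditionally i.i.d. $p$-values, and we adopt this notion of validity. Gasparin, Wang and Ramdas (2025) improve many classical rules under exchangeability.
3. **Rules justified through the joint law.** This may be done by a tail approximation (Liu and Xie, 2020), by subsampling (Guo and Shah, 2025), or by simulation (Pournaderi, 2026).

Our bounds cover the first two groups. It is known that particular conservative rules can lose to a single run (DiCiccio, DiCiccio and Romano, 2020; Guo and Shah, 2025). We bound all universally valid rules at once, and then optimize the underlying policy as well.

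The policy that we construct reflects a Brownian path at randomly chosen barriers. Deschatre (2016) uses random and multiple reflection barriers for another purpose, to control the difference between two Brownian motions.

### 1.2. Contributions

We study limiting local power under Assumption 1 below. The benchmark is the one-sided $z$-test on the same pseudo outcomes.

- For the sign policy and $\alpha\le0.15$, we show that permutation followed by universally valid aggregation cannot increase power (Theorem 1). Keeping the first $p$-value and discarding the others is optimal.
- Over all policies with two-tailed $p$-values and all universally valid rules, we show that the smallest power deficit is $B^{-3/7+o(1)}$ (Theorems 2 and 3). The attaining procedure does not depend on the signal strength.

Together, these results show that the best policy for one ordering is strictly suboptimal for many orderings, at levels up to $0.15$.

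### 1.3. Paper organization

Section 2 sets up the problem and treats the sign policy. Section 3 treats general policies, and Section 4 concludes. All proofs are in the Supplementary Materials.

## 2. A/B testing with the sign policy

We first state the hypotheses, then define the procedures under comparison, and finally bound their power.

### 2.1. Testing hypotheses

Let $\widehat\mu_1,\dots,\widehat\mu_n$ be pseudo outcomes with mean $\mu_n$, variance $\sigma_n^2>0$ and sample variance $\widehat\sigma^2$. We test
$$\mathcal H_0:\mu_n\le0\quad\text{versus}\quad\mathcal H_1:\mu_n>0$$
at a level $\alpha\in(0,1/2)$.

**Assumption 1 (Local signal).** For each $n$, the pseudo outcomes are i.i.d. The variables $(\widehat\mu_1-\mu_n)^2/\sigma_n^2$ are uniformly integrable over $n$, and $\sqrt n\,\mu_n/\sigma_n\to h\in\mathbb R$.

A unit may be a customer in the i.i.d. setting of Wang et al., or a day in their dynamic setting. In both cases the pseudo outcomes are i.i.d. conditionally on an external sample used to fit the nuisance functions, which is the arrangement in their proofs. The mean $\mu_n$ is then the average treatment effect plus any bias from nuisance estimation.

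Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put
$$a=\Phi^{-1}(1-\alpha),\qquad c=\Phi^{-1}(1-\alpha/2).$$
The one-sided $z$-test has limiting power
$$\beta^*(h)=\Phi(h-a).$$
This is the classical nonparametric power envelope for testing a mean (van der Vaart, 1998, Chapter 25).

### 2.2. Bandit tests via permutation

**Policies.** A *run* draws a uniform random permutation $\Pi$ and a random seed, independently of each other and of the data. A *policy* chooses each $s_i\in\{-1,1\}$ as a function of $n$, the seed and $\widehat\mu_{\Pi(1)},\dots,\widehat\mu_{\Pi(i-1)}$. We call $s_i=1$ the left arm and $s_i=-1$ the right arm. The run returns
$$T_n=\sum_{i=1}^n\frac{s_i\widehat\mu_{\Pi(i)}}{\sqrt n\,\widehat\sigma},\qquad p=2\Phi(-|T_n|),\tag{1}$$
with $p=1$ if $\widehat\sigma=0$. These are the Class III tests of Wang et al.

The sign policy chooses $s_1$ at random. Afterwards it plays the left arm exactly when the running sum is positive. A single run has limiting power
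$$\beta_1(h)=\Phi(h-c)+e^{2hc}\,\Phi(-h-c).$$
For $h>0$ this is strictly less than $\beta^*(h)$. For example, if $\alpha=0.05$ and $\beta^*(h)=0.80$, then $\beta_1(h)\approx0.775$.

**Aggregation.** Perform $B$ runs of the same policy, with independent permutations and seeds. A *rule* is a measurable map $\Psi:[0,1]^B\to[0,1]$, and the test rejects with probability $\Psi(p_1,\dots,p_B)$. Both $B$ and $\Psi$ are fixed as $n\to\infty$.

We call $\Psi$ *universally valid* at level $\alpha$ if
$$\mathbb E\,\Psi(P_1,\dots,P_B)\le\alpha$$
whenever $P_1,\dots,P_B$ are conditionally i.i.d. and $\mathbb P(P_1\le t)\le t$ for all $t\in[0,1]$. Every rule valid under exchangeability or arbitrary dependence has this property. We do not require $\Psi$ to be symmetric, monotone or nonrandomized.

### 2.3. Power of the aggregated test

**Theorem 1.** *Suppose Assumption 1 holds with $h>0$, and let $\alpha\le0.15$. Under the sign policy, for every $B$ and every universally valid rule $\Psi$,*
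$$\limsup_n\mathbb E\,\Psi(p_1,\dots,p_B)\le\beta_1(h).$$
*The rule $\Psi=\mathbb I(p_1\le\alpha)$ attains equality.*

Theorem 1 answers the first question in the negative. It applies to the quantile rule at every quantile level, and to every improvement that assumes only exchangeability.

**Remark 1.** A rule with limiting power above $\beta_1(h)$ may still control the type-I error of this particular test. However, that control cannot follow from marginal validity and conditional independence alone. A gain from the Cauchy rule therefore needs a justification that uses more about the joint law of the bandit $p$-values.

## 3. A/B testing with general policies

We now allow any policy in (1). We first give a lower bound on the power deficit and then a procedure that matches its exponent.

### 3.1. Lower bound

**Theorem 2.** *Suppose Assumption 1 holds with $h>0$, and let $\alpha\in(0,1/2)$. There is $\epsilon_0>0$, depending only on $\alpha$ and $h$, such that for every $B$, every policy and every universally valid rule,*
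$$\limsup_n\mathbb E\,\Psi(p_1,\dots,p_B)\le\beta^*(h)-\min\{\epsilon_0,\,B^{-3/7}\}.$$

The quantile rule gives an informal explanation of the exponent. It rejects when a fraction $\gamma$ of the runs have $|T_n|\ge m$, where $2\Phi(-m)=\alpha\gamma$. There are two sources of loss.

**Wasted exceedances.** The event $|T_n|\ge m$ has two tails, and no policy can confine both to data sets with a large $z$-statistic. Under the null, a fraction of at least $\gamma^{3+o(1)}$ of the exceedances occurs on data for which the $z$-test accepts.

**Counting error.** The rule compares a binomial count with $B\gamma$. The relative error of this count is of order $(B\gamma)^{-1/2}$.

The two losses balance at $\gamma=B^{-1/7}$, where each is about $B^{-3/7}$. The proof of Theorem 2 shows that every universally valid rule faces this trade-off.

### 3.2. A policy that attains the exponent

The aim is to make the probability of $|T_n|\ge m$, given the $z$-statistic, slightly larger than $\gamma$ where the $z$-test rejects and nearly zero elsewhere. For large $B$, define
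$$k=\lceil B^{6/7}\rceil,\qquad\gamma=k/B,\qquad m=-\Phi^{-1}(\alpha\gamma/2),\qquad\zeta=2\sqrt{\log m},$$
$$\varepsilon=\frac{\varphi(2m-\zeta)}{\varphi(m)}+2\sqrt{\frac{\log B}{k}},\qquad\xi_0=-\Phi^{-1}\{\alpha(1-6\varepsilon)\},\qquad d_0=m-\xi_0.$$
Choose a grid $\xi_0<\xi_1<\dots<\xi_J<2m$ that does not contain $m$. All its gaps, including $2m-\xi_J$, should be at most $\varepsilon/m$.

**Three-stage policies.** Given $0<\ell\le d\le m$ and $0<u\le m$, the policy $(\ell,u,d)$ acts on the standardized running sum as follows.

1. Play the right arm until the sum leaves $(-u/2,\ell/2)$.
2. Play the left arm until the sum falls $d/2$ below its value at the start of this stage.
3. Follow the sign policy to the end.

To standardize without looking ahead, the policy divides its running sum by $\sqrt n\,\widetilde\sigma$. Here $\widetilde\sigma$ is the sample standard deviation of the first $\lceil n^{1/3}\rceil$ observations of the run. The policy stays in stage 1 while it reads them.

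**Mixing.** To each grid point $\xi$ we attach a policy and two functions. The function $f_\xi$ vanishes for $z<\xi$, and $g_\xi$ vanishes for $z<\xi_0$. Elsewhere they are given by the table.

| Type | Range | $(\ell,u,d)$ | $\varphi(z)f_\xi(z)$ | $\varphi(z)g_\xi(z)$ |
|---|---|---|---|---|
| I | $\xi\le\zeta$ | $(m-\xi,\ m,\ m-\xi)$ | $2\varphi(z+m-\xi)$ | $0$ |
| II | $\zeta<\xi<m$ | $(m-\xi,\ m,\ d_0)$ | $\varphi(z+m-\xi)$ | $\varphi(z+d_0)$ |
| III | $\xi>m$ | $(d_0,\ \xi-m,\ d_0)$ | $\varphi(z)$ | $2\varphi(z+d_0)-\varphi(z+d_0+\xi-m)$ |

Up to a factor close to one, $f_\xi(z)+g_\xi(z)$ bounds from below the limiting exceedance probability when the $z$-statistic equals $z$. Write $f_j=f_{\xi_j}$ and $g_j=g_{\xi_j}$, and choose weights that solve
$$\sum_{i=0}^Jw_i\{f_i(\xi_j)+g_i(\xi_j)\}=1,\qquad w_j\ge0,\qquad j=0,\dots,J.\tag{2}$$

> **Algorithm 1: Permuted bandit test with a three-stage policy**
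>
> **Data:** pseudo outcomes, a level $\alpha$ and a number of runs $B$.
>
> 1. Find a solution $w$ of (2).
> 2. For each run, independently draw a permutation and an index $j$ with probability $w_j/\sum_iw_i$.
> 3. Apply the policy attached to $\xi_j$ and compute the $p$-value (1).
> 4. Reject if at least $k$ of the $B$ $p$-values are at most $\alpha k/B$.

The last step is the quantile rule. It is valid under arbitrary dependence, by Markov's inequality applied to the count.

**Theorem 3.** *Let $\alpha\in(0,1/2)$. There are constants $B_0$ and $C$, depending only on $\alpha$, such that for $B\ge B_0$ the system (2) has a solution and Algorithm 1 has the following properties.*

*(i) **Type-I error control.** Under Assumption 1 with $h\le0$,*
$$\limsup_n\mathbb P(\text{reject})\le\alpha.$$

*(ii) **Local power.** Under Assumption 1 with $h>0$,*
$$\liminf_n\mathbb P(\text{reject})\ge\beta^*(h)-B^{-3/7}\exp\big(C\sqrt{\log B\,\log\log B}\big).$$

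*(iii) **Fixed signals.** Suppose the pseudo outcomes are i.i.d. from a fixed law with mean $\mu$ and finite positive variance. The rejection probability tends to $1$ if $\mu>0$, and to $0$ if $\mu<0$.*

By Theorems 2 and 3, for a fixed $h>0$, the number of orderings necessary and sufficient to come within $\epsilon$ of $\beta^*(h)$ is $\epsilon^{-7/3+o(1)}$ as $\epsilon\to0$.

## 4. Conclusion

We have bounded the local power of permuted two-tailed bandit tests under universally valid aggregation. With the sign policy and $\alpha\le0.15$, additional orderings give no gain. With a suitable policy they close the gap to the one-sided $z$-test, and the best possible rate is $B^{-3/7+o(1)}$.

Algorithm 1 serves to show that the lower bound is tight. We have not optimized $B_0$, and under Assumption 1 the one-sided $z$-test remains simpler and asymptotically more powerful. Our results do not cover coordinated permutations, or rules calibrated to the joint law of the $p$-values. We have also left open the subpolynomial factor between Theorems 2 and 3.

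## References

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.

Chen, Z., Feng, S. and Zhang, G. (2022). Strategy-driven limit theorems associated bandit problems. arXiv preprint.

Chen, Z., Yan, X. and Zhang, G. (2023). Strategic two-sample test via the two-armed bandit process. *J. R. Stat. Soc. B* 85.

Deschatre, T. (2016). On the control of the difference between two Brownian motions: a dynamic copula approach. arXiv:1601.04546.

DiCiccio, C. J., DiCiccio, T. J. and Romano, J. P. (2020). Exact tests via multiple data splitting. *Statist. Probab. Lett.* 166.

Gasparin, M., Wang, R. and Ramdas, A. (2025). Combining exchangeable p-values. *Proc. Natl. Acad. Sci.* 122.

Guo, F. R. and Shah, R. D. (2025). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. *J. R. Stat. Soc. B* 87.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

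Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic p-value calculation under arbitrary dependency structures. *J. Amer. Statist. Assoc.* 115.

Mattner, L. (2010). Combining individually valid and conditionally i.i.d. P-variables. arXiv:1008.5143.

Meinshausen, N., Meier, L. and Bühlmann, P. (2009). P-values for high-dimensional regression. *J. Amer. Statist. Assoc.* 104.

Pournaderi, M. (2026). Calibrated order-randomized Rosenblatt tests. arXiv:2609.37477.

Rüger, B. (1978). Das maximale Signifikanzniveau des Tests "Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen". *Metrika* 25.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vovk, V., Wang, B. and Wang, R. (2022). Admissible ways of merging p-values under arbitrary dependence. *Ann. Statist.* 50.

Vovk, V. and Wang, R. (2020). Combining p-values via averaging. *Biometrika* 107.

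Wang, J., Wen, Q., Zhang, Y., Yan, X. and Shi, C. (2025). A two-armed bandit framework for A/B testing. arXiv:2507.18118.

Zhang, Y., Zhao, S., Wan, B., Wang, J. and Yan, X. (2025). Strategic A/B testing via maximum probability-driven two-armed bandit. arXiv:2506.22536.

---

# Supplementary Materials

## A1. Theoretical proof

### A1.1. Preliminary

Within one run, write
$$x_i=\frac{\widehat\mu_{\Pi(i)}}{\sqrt n\,\sigma_n},\qquad W_j=\sum_{i\le j}x_i,\qquad S_j=\sum_{i\le j}s_ix_i,\qquad Z_n=W_n.$$
Then $T_n=S_n\sigma_n/\widehat\sigma$, and $Z_n$ does not depend on the ordering. For a law $\nu$ on $[0,1]$, we write $\nu F=\int F\,d\nu$ and $\nu^B\Psi=\int\Psi\,d\nu^{\otimes B}$.

**Lemma A1.** *Let $\Psi$ be universally valid and let $\eta>0$. There is a finite sum $F(p)=\sum_j\lambda_j\mathbb I(p\le t_j)$, with $\lambda_j\ge0$ and $t_j\in(0,1]$, such that*
$$\sum_j\lambda_jt_j\le\alpha+\eta\qquad\text{and}\qquad\nu^B\Psi\le\nu F\ \text{ for every }\nu.$$

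*Proof.* Take $r>1$ and $t_j=r^{j-K}$ for $0\le j\le K$. Let $\mathcal N$ be the set of laws with $\nu[0,t_0)=0$, and put
$$v_j(\nu)=\nu[0,t_j)-t_{j-1},\qquad1\le j\le K.$$
Suppose a random law takes finitely many values in $\mathcal N$ and satisfies $\mathbb Ev_j(\nu)\le0$ for all $j$. For $t\in[t_{j-1},t_j)$ we then have $\mathbb E\nu[0,t]\le t_{j-1}\le t$. Universal validity therefore gives $\mathbb E\nu^B\Psi\le\alpha$.

The point mass at $1$ satisfies all these constraints strictly. Apply Lagrange duality under Slater's condition to the convex hull of $\{(\nu^B\Psi,v(\nu)):\nu\in\mathcal N\}\subset\mathbb R^{K+1}$. It gives $\kappa_1,\dots,\kappa_K\ge0$ such that, on $\mathcal N$,
$$\nu^B\Psi\le\kappa_0+\sum_{j=1}^K\kappa_j\nu[0,t_j),\qquad\kappa_0=\alpha-\sum_{j=1}^K\kappa_jt_{j-1}.$$
Evaluating at the point mass at $1$ shows that $\kappa_0\ge0$.

For a general $\nu$, move its mass on $[0,t_0)$ to $1$. This changes $\nu^B\Psi$ by at most $B\nu[0,t_0)$. Hence
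$$F(p)=\kappa_0\mathbb I(p\le1)+\sum_{j=1}^K\kappa_j\mathbb I(p\le t_j)+B\,\mathbb I(p\le t_0)$$
satisfies $\nu^B\Psi\le\nu F$ for every $\nu$. Its integral is at most $r\alpha+Br^{-K}$. Choose $r$ close to $1$, and then $K$ large. ∎

We apply this lemma with $\nu$ equal to the conditional law of $p_1$ given the data. The conditional rejection probability $\psi=\nu^B\Psi$ then satisfies
$$\psi\le\min(1,\nu F).\tag{A1}$$
We define $m_j\ge0$ by $t_j=2\Phi(-m_j)$.

**Lemma A2.**

*(i) Under Assumption 1, $\max_i|x_i|\to0$ and $\widehat\sigma/\sigma_n\to1$ in probability. The processes $W_{\lfloor nt\rfloor}$ of the $B$ runs converge jointly in law to $W^b(t)=tZ+D^b(t)$. Here $Z\sim N(h,1)$, each $D^b$ is a standard Brownian bridge, and all are independent.*

*(ii) If in addition $\mu_n=0$, then $T_n\Rightarrow N(0,1)$ for every policy.*

*(iii) If a run follows the sign policy after step $j_0$, then*
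$$0\le|S_n|-\max\Big\{|S_{j_0}|+W_n-W_{j_0},\ W_n-\min_{j_0\le j\le n}W_j\Big\}\le\max_i|x_i|.$$

*Proof.* Uniform integrability gives Lindeberg's condition and the weak law for $\sum x_i^2$. These yield the first two claims of (i), and also $Z_n\Rightarrow N(h,1)$.

Theorem 24.1 of Billingsley (1968) concerns exchangeable arrays whose sum tends to $0$, sum of squares to $1$, and largest absolute term to $0$, in probability. It states that their partial-sum processes converge to a Brownian bridge. Apply it to $x_i-Z_n/n$ conditionally on the data, along subsequences on which these three limits hold almost surely. Since the runs are conditionally independent, (i) follows.

For (ii), the terms $s_ix_i$ are martingale differences. Their conditional variances sum to one, and they satisfy the conditional Lindeberg condition. Their sum is therefore asymptotically standard normal (Hall and Heyde, 1980, Chapter 3).

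For (iii), the sign policy gives $|S_j|=\big||S_{j-1}|+x_j\big|$. Compare this with Lindley's recursion $Y_j=(Y_{j-1}+x_j)_+$, started at $Y_{j_0}=|S_{j_0}|$. Its final value is the maximum displayed in (iii). If $|S_{j-1}|+x_j\ge0$, the difference $|S_j|-Y_j$ stays nonnegative and does not increase. Otherwise $Y_j=0$ and $|S_j|\le|x_j|$. Induction completes the proof. ∎

Let $\mathbb P_h$ denote the limiting law in (i). Under it, $W=W^1$ is a Brownian motion with drift $h$, and $Z=W(1)$. The likelihood ratio with respect to $\mathbb P_0$ is $L(Z)$, where
$$L(z)=e^{hz-h^2/2}.$$

We use the reflection principle in the following form. For a standard Brownian motion, the paths that visit $y_1,\dots,y_r$ in this order and are at $t$ at time $1$ have density
$$\varphi\big(|y_1|+|y_2-y_1|+\dots+|t-y_r|\big).\tag{A2}$$
Put $M=Z-\min_{[0,1]}W$. By time reversal, $(M,Z)$ has the law of $(\max_{[0,1]}W,Z)$. Thus, for $r>\max(0,z)$,
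$$\mathbb P_0(M\ge r,\ Z\in dz)=\varphi(2r-z)\,dz,\tag{A3}$$
and the joint density of $(M,Z)$ under $\mathbb P_0$ is $2(2r-z)\varphi(2r-z)$.

The last lemma bounds the wasted exceedances from below.

**Lemma A3.** *Suppose Assumption 1 holds with $\mu_n=0$. For every policy, every $r\ge0$ and every $z\in\mathbb R$,*
$$\liminf_n\mathbb P(|T_n|\ge r,\ Z_n<z)\ge\Phi\{\sqrt2(z-r)\}\,\Phi(-\sqrt2r).$$

*Proof.* Let $j=\lfloor n/2\rfloor$, and let $\mathcal G$ be generated by the seed and $x_1,\dots,x_j$. Given $\mathcal G$, each of $S_n-S_j$ and $W_n-W_j$ converges in law to $N(0,1/2)$. The martingale central limit theorem applies to every sequence of continuation policies, so the distribution functions converge uniformly over the conditioning values.

A centered normal law gives the interval $(-r,r)$ at least as much probability as any translate of it. Hence
$$\mathbb P(|S_n|\ge r\mid\mathcal G)\ge2\Phi(-\sqrt2r)-o(1).$$
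On the event $\{W_j\le z-r\}$ we also have
$$\mathbb P(Z_n\ge z\mid\mathcal G)\le\Phi(-\sqrt2r)+o(1).$$
Subtract, and integrate over this event, whose probability tends to $\Phi\{\sqrt2(z-r)\}$. This proves the claim with $S_n$ in place of $T_n$. To pass to $T_n$, apply it at $r'>r$ and let $r'\downarrow r$. ∎

### A1.2. Proof of Theorem 1

The proof has three steps. The restriction on $\alpha$ is used only through $c\ge\sqrt2$.

*Step I. Reduction to one run.* By Lemma A2, $(|T_n|,Z_n)\Rightarrow(M,Z)$. By (A3), $\mathbb P_h(M\ge c)=\beta_1(h)$, which proves the claim of equality.

For any $y$, (A1) gives
$$\mathbb E\psi\le\mathbb P(Z_n\ge y)+\mathbb E\{F(p_1)\mathbb I(Z_n<y)\}.$$
Define
$$G_y(r)=\frac{\mathbb P_h(M\ge r,\ Z<y)}{2\Phi(-r)}.$$
The last expectation converges to $\sum_j\lambda_jt_jG_y(m_j)$. Since $\eta$ is arbitrary,
$$\limsup_n\mathbb E\psi\le\mathbb P_h(Z\ge y)+\alpha\sup_{r\ge0}G_y(r).\tag{A4}$$

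It suffices to find $y\ge c$ for which $G_y$ is maximized at $c$. Indeed, $M\ge Z$, so the right side of (A4) then equals $\mathbb P_h(M\ge c)$.

*Step II. A unimodal function.* The joint density of $(M,Z)$ gives
$$G_y(r)=\frac{\int_r^\infty K_y(s)\varphi(s)\,ds}{\Phi(-r)},\qquad K_y(s)=\int_{-\infty}^{\min(s,y)}L(z)\,\frac{(2s-z)\varphi(2s-z)}{\varphi(s)}\,dz.$$
Let $y\ge c$. For $s\le y$, a change of variables shows that
$$K_y(s)=\mathbb E\,L\big(2s-\sqrt{s^2+2E}\big),$$
where $E$ is standard exponential. This is strictly increasing in $s$.

For $s\ge y$, the range of integration is fixed. With $v=2s-z>s$, the logarithmic derivative of the integrand with respect to $s$ is
$$\frac2v-2v+s<\frac2s-s\le0.$$
So the continuous function $K_y$ strictly increases on $[0,y]$ and strictly decreases on $[y,\infty)$.

*Step III. Choice of $y$.* The number $\lambda=K_y(c)$ is the same for all $y\ge c$. Step II gives $G_c(c)<\lambda<G_\infty(c)$. By continuity, some $y\in(c,\infty)$ satisfies $G_y(c)=\lambda$.

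For this $y$, the function $K_y-\lambda$ is negative on $(0,c)$ and positive on $(c,y]$. It changes sign at most once after $y$. Consider
$$I(r)=\int_r^\infty\{K_y(s)-\lambda\}\varphi(s)\,ds.$$
It increases on $[0,c]$ to $I(c)=0$. It then decreases, and finally increases to $I(\infty)=0$. Hence $I\le0$, which means that $G_y(r)\le G_y(c)$ for all $r\ge0$. ∎

### A1.3. Proof of Theorem 2

In this proof, $C$ denotes positive constants that depend only on $\alpha$ and $h$. Suppose that the limit superior of the power exceeds $\beta^*(h)-\epsilon$, where $0<\epsilon<\epsilon_0$. It suffices to show that $\epsilon^{7/3}B\ge1$ when $\epsilon_0$ is small enough. We work along a subsequence on which the power exceeds $\beta^*(h)-\epsilon$.

*Step I. A neighbouring null.* Let $y_i=(\widehat\mu_i-\mu_n)/\sigma_n$, and let $\widetilde y_i$ be $y_i\mathbb I(|y_i|\le n^{1/4})$ minus its mean. Put
$$b_n=\frac{\mu_n}{\sigma_n\mathbb E(y_1\widetilde y_1)}=\frac{h+o(1)}{\sqrt n}.$$
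Let $\mathbb Q_n$ have density $\prod_i(1-b_n\widetilde y_i)$ with respect to the law of the data. Each factor is $1+O(n^{-1/4})$ uniformly. Under $\mathbb Q_n$, the pseudo outcomes therefore satisfy Assumption 1, with mean exactly zero and variance $\sigma_n^2\{1+o(1)\}$.

Let $L_n=\prod_i(1-b_n\widetilde y_i)^{-1}$. Since $\operatorname{Var}(y_1-\widetilde y_1)\to0$, a Taylor expansion gives
$$\log L_n=hZ_n-h^2/2+o_p(1)$$
under the original law. Le Cam's first lemma (van der Vaart, 1998, Chapter 6) shows that $\mathbb Q_n$ is contiguous to that law. The expansion thus also holds under $\mathbb Q_n$, where $Z_n\Rightarrow N(0,1)$.

*Step II. Consequences of high power.* Apply Lemma A1 with $\eta=\epsilon$. Put $\Lambda=\nu F$ and $\kappa=L(a)$. The power equals $\mathbb E_{\mathbb Q_n}(L_n\psi)$, and
$$\begin{aligned}
&\mathbb E_{\mathbb Q_n}\big[(L_n-\kappa)_+(1-\psi)+(\kappa-L_n)_+\psi+\kappa(\Lambda-\psi)\big]\\
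&\qquad=\mathbb E_{\mathbb Q_n}(L_n-\kappa)_++\kappa\,\mathbb E_{\mathbb Q_n}\Lambda-\mathbb E_{\mathbb Q_n}(L_n\psi).
\end{aligned}$$
The first term on the right equals $1-\mathbb E_{\mathbb Q_n}\min(L_n,\kappa)$, which tends to $\beta^*(h)-\kappa\alpha$. Lemma A2(ii) gives $\mathbb E_{\mathbb Q_n}\Lambda\le\alpha+\epsilon+o(1)$. The right side is therefore at most $(1+\kappa)\epsilon+o(1)$.

All three terms on the left are nonnegative, by (A1). Using the expansion of $L_n$, we obtain for large $n$
$$\mathbb E_{\mathbb Q_n}(\Lambda-\psi)\le C\epsilon,\qquad
\mathbb E_{\mathbb Q_n}[1-\psi;\,Z_n>a+1]\le C\epsilon,\qquad
\mathbb E_{\mathbb Q_n}[\Lambda;\,Z_n<a/2]\le C\epsilon.\tag{A5}$$

*Step III. The rule must rely on rare $p$-values.* Lemma A3 and the last bound in (A5) give
$$\sum_j\lambda_jt_j\,\chi(m_j)\le C\epsilon,\qquad\chi(r)=\frac{\Phi\{\sqrt2(a/2-r)\}\,\Phi(-\sqrt2r)}{2\Phi(-r)}.$$
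Normal tail bounds show that $\log\chi(r)=-\tfrac32r^2+ar+O\{\log(2+r)\}$. Since $a>0$, it follows that
$$\chi(r)\ge C^{-1}\exp\big(-\tfrac32r^2+ar/2\big),\qquad r\ge0.$$

Let $r_*$ be the positive solution of $-\tfrac32r_*^2+ar_*/4=\log\epsilon$. It tends to infinity as $\epsilon\to0$. The exponent in the last display is concave, so for small $\epsilon$ its minimum on $[0,r_*]$ is at $r_*$. Hence $\chi\ge C^{-1}\epsilon e^{ar_*/4}$ on this interval, and
$$\sum_{j:\,m_j\le r_*}\lambda_jt_j\le Ce^{-ar_*/4}.$$

Let $A=[0,2\Phi(-r_*))$. Only terms with $m_j\le r_*$ contribute to $F$ outside $A$. For large $n$, Lemma A2(ii) therefore gives
$$\mathbb E_{\mathbb Q_n}\nu(F\mathbb I_{A^c})\le Ce^{-ar_*/4},\qquad\mathbb E_{\mathbb Q_n}\nu(A)\le2e^{-r_*^2/2}.$$

The event $\{Z_n>a+1\}$ has limiting probability $\Phi(-a-1)>0$. Apply Markov's inequality to these two bounds and to the first two bounds in (A5). For small $\epsilon_0$, there is a data set whose conditional law $\nu$ satisfies
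$$\nu^B\Psi\ge1-\delta,\qquad\nu F\le1+\delta,\qquad\nu(F\mathbb I_{A^c})\le\tfrac14,\qquad\omega:=\nu(A)\le Ce^{-r_*^2/2}\le\tfrac12,\tag{A6}$$
where $\delta=C\epsilon<1/20$. Fix this $\nu$. Since $\nu F\ge\nu^B\Psi$, we also have $\nu(F\mathbb I_A)\ge1/2$.

*Step IV. A perturbation that is hard to detect.* Put $t=20\delta$. Let $\nu'$ have density $1-t$ on $A$ and $1+t\omega/(1-\omega)$ on $A^c$, with respect to $\nu$. Lemma A1 holds for every law, so (A6) gives
$$(\nu')^B\Psi\le\nu'F\le1+\delta-\frac t2+\frac t4=1-4\delta.$$
Thus the rule accepts with probability at least $4\delta$ under $\nu'$, and at most $\delta$ under $\nu$.

Let $N$ count the $p$-values in $A$. The likelihood ratio of $(\nu')^{\otimes B}$ to $\nu^{\otimes B}$ is at most $\exp\{t(B\omega-N)/(1-\omega)\}$. It is at most $e$ unless $N<B\omega-1/(2t)$. Therefore
$$4\delta\le e\delta+\mathbb P_{\nu'}\Big(N<B\omega-\frac1{2t}\Big).$$

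Under $\nu'$, the count $N$ is binomial with mean $B\omega(1-t)$. If $t^2B\omega\le1/4$, the last event requires $N$ to fall at least $1/(4t)$ below its mean. Chernoff's inequality then gives
$$\delta\le\exp\Big(-\frac1{32t^2B\omega}\Big).$$
So, whether or not $t^2B\omega\le1/4$,
$$t^2B\omega\ge\frac1{32\log(1/\delta)}\ge\frac1{Cr_*^2}.$$

Finally, $t=C\epsilon$ and $\omega\le Ce^{-r_*^2/2}=C\epsilon^{1/3}e^{-ar_*/12}$. Hence
$$\epsilon^{7/3}B\ge\frac{e^{ar_*/12}}{Cr_*^2}\ge1$$
when $\epsilon_0$ is small enough. ∎

### A1.4. Proof of Theorem 3

Constants now depend only on $\alpha$, and $B$ is taken large. Since $m^2/2=\tfrac17\log B+O(\log\log B)$,
$$\varepsilon\le B^{-3/7}\exp\big(C\sqrt{\log B\,\log\log B}\big),\qquad a<\xi_0\le a+C\varepsilon<\zeta<m.\tag{A7}$$
The ratio $\varphi(t+x)/\varphi(t)$ decreases in both positive arguments. The definition of $\varepsilon$ therefore gives
$$\varphi(t+x)\le\varepsilon\varphi(t)\qquad\text{for }t\ge m,\ x\ge m-\zeta.\tag{A8}$$

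*Step I. The limit of a three-stage policy.* Apply stages 1 and 2 of the policy $(\ell,u,d)$ to the continuous path $W$, and let $\tau$ be the end of stage 2. Let $X$ be the signed sum obtained if the right arm is played throughout after $\tau$. It arises from $-W$ by two reflections at stopping times, so it is a standard Brownian motion under $\mathbb P_0$.

Let $U$ and $V$ accumulate the increments of $W$ under the left and right arms. Then
$$W=U+V,\qquad X=U-V,\qquad|X|=W-2\min(U,V).$$
Up to time $\tau$ we have $U\ge-d/2$ and $-\ell/2\le V\le u/2$. At time $\tau$ we have $U=-d/2\le V$, so $|X(\tau)|=W(\tau)+d$.

The stage endpoints are almost surely continuous functions of the path, because Brownian motion immediately crosses a level that it hits. Also, $\widetilde\sigma/\sigma_n\to1$ in probability. By Lemma A2, the absolute statistics of the $B$ runs converge jointly to copies of
$$R=\begin{cases}|X(1)|,&\tau\ge1,\\[2pt] Z+\max\{d,\,-\min_{[\tau,1]}W\},&\tau<1.\end{cases}$$
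These copies are independent given $Z$. Under $\mathbb P_0$, $R$ is the absolute value of a standard normal variable by Lemma A2(ii). In particular it has no atoms under any $\mathbb P_h$. The identities above also give
$$R\le\max(Z+d,\,M).\tag{A9}$$

*Step II. Exceedance probabilities.* We identify three disjoint events on which $R=t>m$, and bound their densities in $t$ under $\mathbb P_0$ using (A2).

(a) Suppose $X(1)=-t$. Before $\tau$, $X$ stays above $-(u+d)/2\ge-m$, so $\tau<1$. If $X$ does not visit $0$ on $[\tau,1]$, then $W$ stays above $-d$ there. In that case $R=t$ and $Z=t-d$. An excluded path visits either $\ell/2,\ (\ell-d)/2,\ 0$ in order, or $-(u+d)/2,\ 0$ in order. The density is thus at least
$$\varphi(t)-2\varphi(t+d).$$

(b) Suppose $X(1)=t$, that $X$ never visits $-u/2$, and that it does not visit $(\ell-d)/2$ after $\ell/2$. Then stage 1 ends at $\ell/2$ and $\tau>1$, so $Z=t-\ell$. The density is at least
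$$\varphi(t)-\varphi(t+u)-\varphi(t+d).$$

(c) Suppose $X(1)=t$, that $X$ visits $-u/2$ before $\ell/2$, and that it never visits $-(u+d)/2$. Then $\tau>1$ and $Z=t+u$. The density is at least
$$\varphi(t+u)-\varphi(t+u+\ell)-\varphi(t+u+d).$$

For the policy attached to $\xi$, let $q_\xi(z)=\mathbb P(R\ge m\mid Z=z)$. This does not depend on $h$. We claim that, for almost every $z$,
$$q_\xi(z)\ge(1-3\varepsilon)\{f_\xi(z)+g_\xi(z)\}.\tag{A10}$$
All our policies have $d\ge m-\zeta$, so (A8) applies as follows.

- In type I, events (a) and (b) each contribute at least $(1-2\varepsilon)f_\xi/2$.
- In type II, event (b) contributes at least $(1-2\varepsilon)f_\xi$, and event (a) at least $(1-2\varepsilon)g_\xi$.
- In type III, event (c) contributes at least $(1-2\varepsilon)f_\xi$. Events (a) and (b) both have $t=z+d_0$, and their total density is at least $2\varphi(t)-\varphi(t+u)-3\varepsilon\varphi(t)$. Since $2\varphi(t)-\varphi(t+u)\ge\varphi(t)$, they contribute at least $(1-3\varepsilon)g_\xi$.

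This proves (A10). We also have
$$q_\xi(z)\ge1-3\varepsilon\qquad\text{for }z>2m.\tag{A11}$$
For type III this follows from (c). For types I and II, adding (b) and (c) at $Z=z$ gives density at least
$$\varphi(z)-\varphi(z+d)-\varphi(z+\ell+m)-\varphi(z+\ell+d),$$
and (A8) applies.

Finally, every policy has $d\le d_0$. If $Z<\xi_0$, then (A9) shows that $R\ge m$ implies $M\ge m$. By (A3),
$$q_\xi(z)\le\frac{\varphi(2m-z)}{\varphi(z)}=e^{-2m(m-z)}\qquad\text{for }z<\xi_0.\tag{A12}$$

*Step III. Existence of the weights.* Wherever $f_\xi$ or $g_\xi$ is positive, its logarithmic derivative lies in $[-m,0]$. This is immediate except for $g_\xi$ in type III. There, with $t=z+d_0\ge m$,
$$g_\xi(z)=e^{-d_0z-d_0^2/2}\big(2-e^{-ut-u^2/2}\big).$$
The logarithmic derivative of the second factor lies between $0$ and $ue^{-um}\le1/m\le d_0$, which gives the claim.

Consider the compact convex set
$$\mathcal C=\Big\{v\in[0,\infty)^{J+1}:\ \sum_iv_if_i(\xi_j)\le1\text{ for all }j\Big\}.$$
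For $v\in\mathcal C$, monotonicity between grid points gives $\sum_iv_if_i\le1$ everywhere. Integrating against $\varphi$ over $(\zeta,\infty)$ shows that the type II weights sum to at most
$$\frac{\Phi(-\zeta)}{\Phi(-m)}\le\frac1{m^2\Phi(-m)}.$$
Evaluating at $\xi_J$ shows that the type III weights sum to at most $1$. Hence $\Gamma_v=\sum_iv_ig_i$ satisfies
$$\Gamma_v(\xi_0)\le\frac{2\varphi(m)}{\varphi(\xi_0)}\Big\{\frac1{m^2\Phi(-m)}+1\Big\}=O(1/m),$$
which is at most $1$ for large $B$.

Define $w=w(v)$ recursively by
$$w_jf_j(\xi_j)=1-\Gamma_v(\xi_j)-\sum_{i<j}w_if_i(\xi_j).$$
The preceding bound gives $w_0\ge0$. Suppose $w_0,\dots,w_{j-1}\ge0$. The function $\Gamma_v+\sum_{i<j}w_if_i$ equals $1$ at $\xi_{j-1}$ and is nonincreasing from there on. Hence $w_j\ge0$.

Since $\Gamma_v\ge0$, we have $w(v)\in\mathcal C$. The map $v\mapsto w(v)$ is continuous, so Brouwer's theorem gives a fixed point. A fixed point solves (2).

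*Step IV. The mixed policy.* Take any solution of (2), and put $H=\sum_jw_j(f_j+g_j)$. This function vanishes below $\xi_0$ and equals $1$ at each grid point. The derivative bound and the grid spacing give
$$H\le1\ \text{ everywhere},\qquad H\ge1-\varepsilon\ \text{ on }[\xi_0,2m].$$
In each row of the table, $\int(f_\xi+g_\xi)\varphi=2\Phi(-m)=\alpha\gamma$. Integrating $H\varphi$ therefore gives
$$\alpha\gamma\sum_jw_j\le\Phi(-\xi_0)=\alpha(1-6\varepsilon).$$

Let $q=\sum_jw_jq_{\xi_j}/\sum_jw_j$ be the exceedance probability of the mixed policy. By (A10), on $[\xi_0,2m]$,
$$q(z)\ge\frac{(1-3\varepsilon)(1-\varepsilon)}{1-6\varepsilon}\,\gamma\ge(1+\varepsilon)\gamma.$$
By (A11), the bound $q(z)\ge(1+\varepsilon)\gamma$ also holds for $z>2m$.

*Step V. Power and level.* Given $Z=z$, the limiting number $N$ of exceedances is binomial with parameters $B$ and $q(z)$. For $z\ge\xi_0$, Chernoff's inequality gives
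$$\mathbb P(N<k\mid Z=z)\le e^{-\varepsilon^2k/4}\le1/B.$$
The limiting power is thus at least
$$\Phi(h-\xi_0)-1/B\ge\beta^*(h)-C\varepsilon.$$
Together with (A7), this proves (ii).

For $z<\xi_0$, Markov's inequality and (A12) bound the rejection probability by $\min\{1,e^{-2m(m-z)}/\gamma\}$. Extend this bound by $1$ for $z\ge\xi_0$. The resulting function is nondecreasing, so its expectation over $h\le0$ is largest at $h=0$. By (A8), that expectation is at most
$$\Phi(-\xi_0)+\frac{\Phi(-m-d_0)}\gamma\le\alpha(1-6\varepsilon)+\frac{\varepsilon\,\Phi(-m)}\gamma=\alpha(1-6\varepsilon)+\frac{\alpha\varepsilon}2<\alpha.$$
This proves (i).

*Step VI. Fixed signals.* Under the conditions of (iii), $\max_i|x_i|\to0$ in probability and both scale estimates are consistent. The first $\lceil n^{1/3}\rceil$ observations contribute $o_p(1)$ to the sums. The bounds on $U$ and $V$ in Step I therefore hold for the discrete sums up to $o_p(1)$. Combining them with Lemma A2(iii) gives
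$$Z_n-m-o_p(1)\le|S_n|\le\max\Big\{Z_n+d_0,\ W_n-\min_{0\le j\le n}W_j\Big\}+o_p(1).$$

If $\mu>0$, then $Z_n\to\infty$, so every $p$-value tends to $0$.

If $\mu<0$, then $Z_n\to-\infty$. Moreover, $\sqrt n\,(W_n-\min_jW_j)$ has the law of the maximum up to time $n$ of a random walk with negative drift, so it is bounded in probability. Every $p$-value then tends to $1$. This proves (iii). ∎
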